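# Estimating do-Shapley Values Without the Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

do-Shapley values attribute the outcome of a Structural Causal Model (SCM) to its $d$ variables. Witter et al. (2026) showed that a known causal graph reduces their computation to $r$ queries, one per irreducible set. However, $r$ can be exponential even on trees, and the graph is rarely known. We show that causal structure can be exploited without being known or learned. Suppose the variables take at most $q$ values and the unknown graph has width $w$, which in the absence of confounding is the treewidth of its moral graph. Then all $d$ do-Shapley values can be estimated to Euclidean error $\varepsilon$ from
$$q^{O(w)}\,2^{O(\sqrt{\log d})}\,\tilde O(\varepsilon^{-2})$$
single-sample experiments. The estimator needs no faithfulness, positivity or causal order, and it allows hidden confounders. Estimators that read only the outcome can need $\Omega(d)$ experiments, even on a known tree. We also determine when the cost can be $d^{o(1)}/\varepsilon^2$. In terms of width, this happens exactly when $w=o(\log d)$. For bounded in-degree graphs in a minor-closed class, it happens exactly when the class has bounded treewidth.

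## 1 Introduction

Many scientific systems have far more variables than we can afford experiments. One run of a gene perturbation assay or a simulator is expensive, but it reports thousands of intermediate quantities along with the outcome. We ask how many runs are needed to attribute the outcome to all of these variables.

Consider an SCM (Pearl, 2009) with variables $X_1,\dots,X_d$ and outcome $Y$, and fix an instance $\mathbf x$. A coalition $S\subseteq[d]$ has value
$$\nu(S)=\mathbb E[Y\mid \mathrm{do}(X_S=\mathbf x_S)].$$
The do-Shapley value (Heskes et al., 2020; Jung et al., 2022) of variable $i$ is
$$\phi_i=\sum_{S\subseteq[d]\setminus\{i\}}\frac1d\binom{d-1}{|S|}^{-1}\big[\nu(S\cup\{i\})-\nu(S)\big].$$

An *experiment* chooses $S$ and returns one draw of $(X_1,\dots,X_d,Y)$ under $\mathrm{do}(X_S=\mathbf x_S)$. An estimator *achieves error $\varepsilon$* if $\|\hat\phi-\phi\|\le\varepsilon$ with probability at least $2/3$. All norms are Euclidean. When credit is spread evenly, $\|\phi\|\le d^{-1/2}$, so errors that are polynomially small in $d$ matter.

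There are two main approaches to computing $\phi$. General Shapley estimators ignore the graph, and their query bounds grow at least linearly in $d$ (e.g., Musco & Witter, 2025). Structure-aware methods use the graph to skip redundant coalitions. Building on Parafita et al. (2025), Witter et al. (2026) compute $\phi$ exactly from one value of $\nu$ per irreducible set. They leave open how to reach much larger graphs and how to handle a misspecified graph.

Misspecification is hard to avoid. With $n$ samples, an edge much weaker than $n^{-1/2}$ cannot be detected, and many such edges can together have a large effect. We therefore do not try to recover the graph.

Our starting point is that each block of the attribution is itself the attribution of a simpler outcome, namely a function of the few variables on the block's boundary. These local outcomes have total variance at most one, however many blocks there are. We do not know which local outcomes are the right ones, so we estimate the attributions of all of them from shared data. The estimates of one round then serve as building blocks for the next.

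We make three contributions.

**1. Estimation Without the Graph.** For models of bounded width and alphabet size, $d^{o(1)}\tilde O(\varepsilon^{-2})$ non-adaptive experiments achieve error $\varepsilon$ (Theorem 3.4). For every fixed $\delta>0$, a polynomial-time version uses $d^{\delta}\tilde O(\varepsilon^{-2})$ experiments.

**2. A Sharp Width Threshold.** A cost of $d^{o(1)}/\varepsilon^2$ is possible if and only if the width is $o(\log d)$ (Theorem 4.2). No estimator that reads only $Y$ attains it, even on known trees.

**3. A Dichotomy for Sparse Graphs.** For bounded in-degree graphs in a minor-closed class, this cost is possible if and only if the class has bounded treewidth (Theorem 4.4). The lower bound holds even when variables may be set adaptively to arbitrary values.

Section 5 extends the estimator to other probabilistic values.

### 1.1 Additional Related Work

Learning a sparse Bayesian network in total variation takes $\tilde\Theta(d/\varepsilon^2)$ samples. Even testing whether a network on an unknown tree is uniform takes $\Omega(d/\varepsilon^2)$ samples (Canonne et al., 2017). Our planar lower bound borrows their idea of hiding many weak edges. For a known graph, Acharya et al. (2018) learn all interventional distributions, and Sawarni et al. (2023) find a near-optimal intervention. Both use polynomially many samples in $d$.

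Closest in spirit are Bresler & Karzand (2020) and Boix-Adserà et al. (2021). They learn tree Ising models with accurate small marginals from logarithmically many samples, without recovering the tree. Those guarantees control one marginal at a time. Converting an entrywise guarantee for $\phi$ into a Euclidean one costs a factor of $d$ in samples, which is the factor we aim to remove.

Several of our tools are standard. The orthogonality in Lemma 2.4 is the tangent-space decomposition of a Bayesian network (see Rotnitzky & Smucler, 2020). We also use minimum-distance selection (Yatracos, 1985) and multilevel Monte Carlo (Giles, 2008). The lower bounds use garbled circuits (Yao, 1986), redundant wiring (von Neumann, 1956) and Assouad's method (see Tsybakov, 2009).

## 2 Reformulating do-Shapley Values

Let $V=[d]\cup\{Y\}$. The SCM is acyclic, each $X_i$ takes at most $q\ge2$ values, and $Y\in[0,1]$ has no children. Replacing $Y$ by a coin with mean $Y$, we assume that $Y$ is binary. A *district* is a maximal set of variables connected by hidden confounders. The exogenous variables of different districts are independent, and are otherwise unrestricted.

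**Definition 2.1 (Width).** Form an undirected graph on $V$ in which each district, together with its parents, is a clique. The *width* of the SCM is the treewidth of this graph.

Without confounders, this graph is the moral graph. The estimator is given only an upper bound $w\ge1$ on the width.

Recall that $S$ is *irreducible* if each $j\in S$ has a directed path to $Y$ that avoids the rest of $S$. Small width is a much weaker requirement than having few irreducible sets.

**Proposition 2.2.** *If there are no confounders and every variable is an ancestor of $Y$, the width is at most $\log_2 r$. A complete binary tree directed toward $Y$ has width $2$ and $r\ge2^{d/2}$.*

Proofs not given in the main text are in Appendix A.

Let $S$ contain each variable independently with probability $t\in(0,1)$, and run an experiment on $S$. Write $\mathbb E_t$ for the resulting expectation. For a function $h$ of the recorded variables, define
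$$\Gamma_t(h)=\mathbb E_t[h\,\zeta]\in\mathbb R^d,\qquad \zeta_i=\mathbb 1[i\in S]-t .$$
The $\zeta_i$ are orthogonal, so Bessel's inequality gives
$$\|\Gamma_t(h)\|^2\le t(1-t)\,\mathbb E_t[h^2].\tag{1}$$
If each variable is given its own rate $t_i$, then $\Gamma_t(h)_i=t(1-t)\,\partial\mathbb E[h]/\partial t_i$, evaluated at $t_1=\dots=t_d=t$. The formula of Owen (1972) therefore reads
$$\phi=\int_0^1\frac{c(t)}{t(1-t)}\,dt,\qquad c(t)=\Gamma_t(Y).\tag{2}$$
Averaging $Y\zeta$ over $n$ experiments estimates $c(t)$ with squared error $O(d/n)$. To improve on this, we split $c(t)$ into blocks.

**Definition 2.3 (Part).** A *part* $A\subseteq V$ is a union of districts. Its *inputs* are the parents of $A$ outside $A$. Its *outputs* are its members with a child outside $A$, together with $Y$ if $Y\in A$. Its *boundary* $\partial A$ consists of its inputs and outputs.

Fix $t$, and let $c_A$ be $c(t)$ with the coordinates outside $A$ set to zero.

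**Lemma 2.4 (Localization).** *For every partition of $V$ into parts, there are functions $h_A$ of $X_{\partial A}$ such that*
$$\Gamma_t(h_A)=c_A,\qquad |h_A|\le|\partial A|,\qquad \sum_A\mathbb E_t[h_A^2]\le1 .$$

Small width supplies such partitions at every scale. Put $b=3w+4$.

**Lemma 2.5 (Hierarchy).** *Let $s\ge3$ be an integer and $L=\lceil C\log d/\log s\rceil$, for a suitable absolute constant $C$. There are partitions $\mathcal P_0,\dots,\mathcal P_L=\{V\}$ of $V$ into parts such that:*

1. *every part has at most $b$ boundary variables;*
2. *every part of $\mathcal P_0$ has at most $b$ members;*
3. *every part of $\mathcal P_\ell$ is a union of at most $s$ parts of $\mathcal P_{\ell-1}$.*

The hierarchy appears only in the analysis. The algorithm never finds it.

## 3 Approximating do-Shapley Values

We want to assemble an estimate of $c_A$ from estimates for the subparts of $A$. Adding them does not work. Because the subparts are unknown, the estimates may err on the same coordinates. The squared error could then grow by a factor of $s$ at each level, and so polynomially in $d$ overall.

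Instead, define the *merge* of $u_1,\dots,u_s\in\mathbb R^d$ by
$$\mathrm{merge}(u_1,\dots,u_s)_i=\max(0,u_{1,i},\dots,u_{s,i})+\min(0,u_{1,i},\dots,u_{s,i}).$$
Its loss does not depend on $s$.

**Lemma 3.1.** *If $z_1,\dots,z_s$ have disjoint supports, then*
$$\Big\|\mathrm{merge}(u_1,\dots,u_s)-\sum_jz_j\Big\|^2\le4\sum_j\|u_j-z_j\|^2 .$$

*Proof.* The merge of the $z_j$ is their sum. In coordinate $i$, replacing the $z_j$ by the $u_j$ moves the maximum and the minimum by at most $\max_j|u_{j,i}-z_{j,i}|$ each. Square and sum over $i$. ∎

We also need to choose among many possible merges. This requires only one-dimensional estimates.

**Lemma 3.2.** *Let $\mathcal C\subset\mathbb R^d$ be finite, and let $\Theta$ be the set of unit vectors along differences of its elements. Suppose $|\mu(\theta)-\langle z,\theta\rangle|\le\Delta$ for all $\theta\in\Theta$. If $\hat u\in\mathcal C$ minimizes $\max_{\theta\in\Theta}|\langle u,\theta\rangle-\mu(\theta)|$, then*
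$$\|\hat u-z\|\le3\|u-z\|+2\Delta\qquad\text{for every }u\in\mathcal C.$$

*Proof.* The objective at $u$, and hence at $\hat u$, is at most $\|u-z\|+\Delta$. Taking $\theta$ along $\hat u-u$ gives $\|\hat u-u\|\le2\|u-z\|+2\Delta$. The triangle inequality finishes the proof. ∎

For $\mu(\theta)$ we use the median-of-means estimator. Given $n\ge C\log(1/\beta)$ independent copies of a variable with variance $\sigma^2$, it is within $C\sigma\sqrt{\log(1/\beta)/n}$ of the mean with probability at least $1-\beta$. It does not need to know $\sigma$ (Lugosi & Mendelson, 2019).

Fix a largest batch size $N$ and put $\gamma=1/(dN)$. We use two finite sets:

- $\mathcal H$ contains all functions of at most $b$ variables with values in $\gamma\mathbb Z\cap[-b,b]$.
- $\mathcal D_0$ contains all vectors in $(\gamma\mathbb Z\cap[-1,1])^d$ with at most $b$ nonzero entries.

Let $H=|\mathcal H|+|\mathcal D_0|$ and $\beta=1/(NLH^{2s+1})$. Then
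$$\log(1/\beta)\le s\,q^{O(w)}\log(dN).\tag{3}$$

> **Algorithm 1** `MergeAndSelect`
>
> **Input:** Rate $t$, batch size $n\le N$, branching factor $s$
> **Output:** An estimate $\hat c_n(t)$ of $c(t)$
>
> 1. If $n<C\log(1/\beta)$, return $0$.
> 2. For $\ell=1,\dots,L$:
>    - Let $\mathcal C_\ell$ contain all merges of $s$ elements of $\mathcal D_{\ell-1}$, with repetition allowed.
>    - Run $n$ new experiments at rate $t$.
>    - For each $h\in\mathcal H$, select $\hat u_\ell(h)\in\mathcal C_\ell$ as in Lemma 3.2, where $\mu(\theta)$ is the median of means of $h\,\langle\theta,\zeta\rangle$.
>    - Set $\mathcal D_\ell=\mathcal D_0\cup\{\hat u_\ell(h):h\in\mathcal H\}$.
> 3. Return the projection of $\hat u_L(Y)$ onto the unit ball.

The vectors in $\mathcal D_\ell$ can become dense, but there are never more than $H$ of them. Each selection therefore needs a union bound over only $H^{2s}$ directions.

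**Proposition 3.3.** *For every $t\in(0,1)$ and $n\le N$, Algorithm 1 uses at most $Ln$ experiments and satisfies*
$$\mathbb E\|\hat c_n(t)-c(t)\|^2\le Q/n,\qquad Q=q^{O(w)}\,s\,d^{O(1/\log s)}\log^2(dN).$$

To evaluate the integral (2), we combine many coarse estimates with a few accurate ones. Taking $\log s$ of order $\sqrt{\log d}$ gives the main result.

**Theorem 3.4.** *There is a non-adaptive estimator that, for every SCM of width at most $w$ and every $\varepsilon\in(0,1]$, achieves error $\varepsilon$ using*
$$q^{O(w)}\;2^{O(\sqrt{\log d})}\;\varepsilon^{-2}\log^6(2/\varepsilon)$$
*experiments. For fixed $w$, $q$ and $\delta>0$, it can instead use $O(d^\delta\varepsilon^{-2}\log^6(2/\varepsilon))$ experiments and run in time polynomial in $d/\varepsilon$.*

The factor $\varepsilon^{-2}$ is already necessary for $d=1$, where the problem includes estimating the bias of a coin. The theorem does not require $\phi$ to be identifiable from observational data.

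## 4 Lower Bounds

Say that a family of SCMs *admits subpolynomial estimation* if, for every fixed $C$, error $\varepsilon$ can be achieved with $d^{o(1)}/\varepsilon^2$ experiments, uniformly over $\varepsilon\in[d^{-C},1]$. All lower bounds below allow randomized, adaptive estimators.

We first show that Theorem 3.4 needs both the intermediate variables and the exponential dependence on width.

**Proposition 4.1.** *For every $\delta>0$ there is an integer $a$ such that the following holds for all sufficiently large powers $m$ of $a$. Achieving error $m^{-\delta}$ requires at least $m/2-1$ experiments in each of these settings, even with a known graph and no confounders.*

1. *The graph is a tree of width $a$, $d\le4m$, $q=3$, and the estimator sees only $Y$.*
2. *The width is at most $2\log_2m+a+5$, $d\le5m$, $q=4$, and the estimator sees all variables.*

On the trees in the first setting, Theorem 3.4 uses only $d^{2\delta+o(1)}$ experiments. Every method that first reduces its samples to estimates of $\nu(S)$ by averaging $Y$ needs $\Omega(d)$.

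**Theorem 4.2.** *Fix $q\ge4$. The SCMs of width at most $w(d)$ admit subpolynomial estimation if and only if $w(d)=o(\log d)$.*

*Proof.* Sufficiency follows from Theorem 3.4. Otherwise $w(d)=\Omega(\log d)$ along a subsequence. Apply the second part of Proposition 4.1 with $\delta=1/4$ and a suitable $m=d^{\Omega(1)}$. Pad the model with isolated variables, which by (2) leaves the other values unchanged. Error $\varepsilon=m^{-1/4}$ then requires $\Omega(\sqrt m/\varepsilon^2)$ experiments. ∎

One might hope that bounded in-degree could replace small width, particularly with more flexible experiments. A *general experiment* sets any variables to any values and records all variables.

**Proposition 4.3.** *Consider unconfounded SCMs with an unknown planar graph, in-degree at most $2$ and $q=100$. For all large $d$ and all $\varepsilon\le1/d$, achieving error $\varepsilon$ requires at least $d^{1/8}/\varepsilon^2$ general experiments.*

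**Theorem 4.4.** *Fix $k\ge2$, $q\ge100$ and a minor-closed class $\mathcal G$ of undirected graphs. The unconfounded SCMs with in-degree at most $k$ and unknown skeleton in $\mathcal G$ admit subpolynomial estimation if and only if $\mathcal G$ has bounded treewidth. The same holds for general experiments.*

*Proof.* Suppose the skeleton has treewidth at most $\tau$. Add the parents of each vertex to every bag that contains it. This gives a tree decomposition of the moral graph with bags of size at most $(k+1)(\tau+1)$, so Theorem 3.4 applies.

A minor-closed class of unbounded treewidth contains every planar graph (Robertson & Seymour, 1986). In that case Proposition 4.3 applies. ∎

## 5 Generalizations

The upper bound extends in three ways.

**a) Other probabilistic values.** The weighted Banzhaf value with parameter $t$ is $c(t)/(t(1-t))$, so Proposition 3.3 estimates it directly. Theorem 3.4 also holds when the integrand of (2) is multiplied by a fixed bounded density. This covers Beta Shapley values with both parameters at least one.

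**b) Averages over instances.** In the proof of Theorem 3.4, we may draw an instance $\mathbf x$ together with each rate $t$. The same bound then holds for the average of $\phi$ over any distribution of instances that we can sample.

**c) Imperfect interventions.** Lemma 2.4 uses only that membership of $i$ in $S$ changes the equation of $X_i$. The change may be an unknown soft intervention, provided it uses no new parents or confounders.

## Conclusion

On graphs of small width, the whole do-Shapley vector can be estimated from far fewer experiments than there are variables, with no knowledge of the edges. The lower bounds identify exactly when this is possible, both in terms of width and for minor-closed classes.

These results are asymptotic. Algorithm 1 enumerates large sets and is not practical as written, and we report no numerical experiments. We do not know whether $2^{O(\sqrt{\log d})}$ can be replaced by a power of $\log d$, and we have not optimized the exponent $1/8$.

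## Appendix A: Delayed Proofs

### A.1 Structure

**Proof of Proposition 2.2.** Fix a topological order. For $v\in V$, let $B_v$ be the set of variables before $v$ that have a child at or after $v$. The sets $B_v\cup\{v\}$, taken in order, form a path decomposition of the moral graph.

Each member of $B_v$ reaches $Y$ through variables at or after $v$. Hence $B_v$ and all its subsets are irreducible, and $2^{|B_v|}\le r$.

In the binary tree, the moral graph is a tree of triangles, and every set of leaves is irreducible. ∎

**Proof of Lemma 2.4.** Give each variable its own rate $t_i\in(0,1)$. Let $W$ be the set of all outputs of all parts, listed in topological order. It contains $Y$ and every boundary. Subscripts $<v$ and $\le v$ restrict a set to an initial segment of this order.

*Factorization.* The randomness of a part $A$ consists of its exogenous variables and the indicators $\mathbb 1[i\in S]$ for $i\in A$. It is independent across parts. Once its inputs are fixed, $A$ computes its outputs from this randomness, and each output uses only earlier inputs.

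By induction along the order, $X_{W,\le v}=z$ holds exactly when every part, given its inputs from $z$, produces outputs that agree with $z$ up to $v$. So $\Pr(X_{W,\le v}=z)$ is a product with one factor per part. The factor of $A$ depends only on $z_{\partial A,\le v}$ and $(t_i)_{i\in A}$.

When we pass from the previous element of $W$ to $v$, only the factor of the part $A\ni v$ changes. Hence the conditional probability $\kappa_v$ of $X_v$ given $X_{W,<v}$ depends only on $X_{\partial A,\le v}$ and $(t_i)_{i\in A}$.

*Local outcomes.* For an output $v$ of $A$, define at the common rate $t$
$$f_v=\mathbb E_t[Y\mid X_{\partial A,\le v}]-\mathbb E_t[Y\mid X_{\partial A,<v}],\qquad \sigma_{v,i}=\frac{\partial\log\kappa_v}{\partial t_i}.$$
The support of $X_W$ does not depend on the rates, so these are well defined on it. Set them to zero on impossible values of $X_{\partial A,\le v}$.

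Both are functions of $X_{\partial A,\le v}$. By the factorization, both have conditional mean zero given all of $X_{W,<v}$. Consequently, for $u\neq v$,
$$\mathbb E_t[f_uf_v]=\mathbb E_t[f_u\sigma_{v,i}]=0 .$$
Conditioning on $X_{\partial A,\le v}$ also gives
$$\mathbb E_t[Yf_v]=\mathbb E_t[f_v^2],\qquad \mathbb E_t[Y\sigma_{v,i}]=\mathbb E_t[f_v\sigma_{v,i}].$$
Let $h_A$ be the sum of $f_v$ over the outputs of $A$. Then $|h_A|\le|\partial A|$.

*Attributions.* Suppose $i$ lies in the part $A'$. Differentiating the law $\prod_v\kappa_v$ of $X_W$ shows that, for any fixed function $h$ of $X_W$,
$$\Gamma_t(h)_i=t(1-t)\sum_{v\text{ output of }A'}\mathbb E_t[h\,\sigma_{v,i}].$$
For $h=h_A$, this vanishes if $A\ne A'$ and equals $\Gamma_t(Y)_i$ if $A=A'$. Thus $\Gamma_t(h_A)=c_A$.

*Variance.* Let $f=\sum_{v\in W}f_v$. Then $\sum_A\mathbb E_t[h_A^2]=\mathbb E_t[f^2]=\mathbb E_t[Yf]\le\mathbb E_t[f^2]^{1/2}$, so this quantity is at most one. ∎

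**Proof of Lemma 2.5.** A graph on $d+1$ vertices with treewidth at most $w$ has a rooted binary tree decomposition of depth $O(\log d)$ whose bags have at most $3w+3$ vertices (Bodlaender, 1989). Assign each district to a tree node whose bag contains the district and its parents. Such a node exists because these variables form a clique.

Let $A_z^0$ be the union of the districts assigned to node $z$, and let $A_z$ be the union of those assigned within its subtree. The set $A_z^0$ and its boundary lie in the bag of $z$. A boundary variable of $A_z$ other than $Y$ appears in a bag inside the subtree and in a bag outside it. It therefore lies in the bag of $z$. So all these parts have boundaries of size at most $b$.

Starting from $V$, repeatedly split each $A_z$ into $A_z^0$ and the at most two sets of its children. Leave the sets $A^0_z$ unchanged and discard empty sets. This gives $O(\log d)$ nested partitions with branching at most three. Keep every $\lfloor\log_3s\rfloor$-th partition and the finest one, repeating the finest as needed. ∎

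### A.2 Estimation

**Proof of Proposition 3.3.** If the algorithm stops in step 1, the claim follows from $\|c(t)\|\le1$ and (3). Assume it does not.

*One-dimensional estimates.* For a unit vector $\theta$, Hoeffding's inequality gives $\Pr(\langle\theta,\zeta\rangle^2>y)\le2e^{-2y}$. For $h\in\mathcal H$ and $y=\log(1/\gamma)$, it follows that
$$\mathbb E_t\big[h^2\langle\theta,\zeta\rangle^2\big]\le y\,\mathbb E_t[h^2]+b^2\,\mathbb E_t\big(\langle\theta,\zeta\rangle^2-y\big)_+\le\log(dN)\,\mathbb E_t[h^2]+b^2\gamma^2.\tag{4}$$

The set $\mathcal C_\ell$ has at most $H^s$ elements and is independent of the experiments in round $\ell$. The algorithm computes at most $LH^{2s+1}$ medians of means in total. With probability at least $1-1/N$, all of them satisfy their deviation bounds. We work on this event.

*Noise at one level.* Take the hierarchy of Lemma 2.5, and apply Lemma 2.4 to each partition. For $A\in\mathcal P_\ell$ with $1\le\ell<L$, let $\tilde h_A\in\mathcal H$ be $h_A$ rounded to the grid. At level $L$, let $\tilde h_V=Y$. By (1), $\|\Gamma_t(\tilde h_A)-c_A\|\le\gamma$.

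By (4), the estimates for $\tilde h_A$ satisfy the hypothesis of Lemma 3.2 with $z=c_A$ and
$$\Delta_A=\gamma+C\Big[\big(\log(dN)\,\mathbb E_t[\tilde h_A^2]+b^2\gamma^2\big)\frac{\log(1/\beta)}n\Big]^{1/2}.$$
There are at most $d+1$ parts, and $d\gamma^2\le1/n$. Lemma 2.4 gives $\sum_A\mathbb E_t[\tilde h_A^2]=O(1)$. With (3), we obtain
$$\sum_{A\in\mathcal P_\ell}\Delta_A^2\le\frac{s\,q^{O(w)}\log^2(dN)}{n}.\tag{5}$$

*Propagation.* For $A\in\mathcal P_0$, let $u_A\in\mathcal D_0$ be $c_A$ rounded to the grid. For $A\in\mathcal P_\ell$ with $\ell\geq1$, let $u_A=\hat u_\ell(\tilde h_A)\in\mathcal D_\ell$. Put
$$E_\ell=\sum_{A\in\mathcal P_\ell}\|u_A-c_A\|^2 .$$
Then $E_0\le d\gamma^2\le1/n$.

Suppose $A\in\mathcal P_\ell$ is the union of parts $A_j\in\mathcal P_{\ell-1}$. The merge of the $u_{A_j}$, padded with zero vectors, belongs to $\mathcal C_\ell$. The vectors $c_{A_j}$ have disjoint supports and sum to $c_A$. Lemmas 3.1 and 3.2 therefore give
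$$\|u_A-c_A\|^2\le72\sum_j\|u_{A_j}-c_{A_j}\|^2+8\Delta_A^2 .$$
Summing over $A$ yields $E_\ell\le72E_{\ell-1}+8\sum_A\Delta_A^2$. By (5),
$$\|\hat u_L(Y)-c(t)\|^2=E_L\le72^L\,\frac{s\,q^{O(w)}\log^2(dN)}{n}.$$

Here $72^L\le72\,d^{O(1/\log s)}$. Projection onto the unit ball does not increase the error, and the failure event contributes at most $4/N$ to the expectation. ∎

**Proof of Theorem 3.4.** Let $N=2^J\ge4$. By (1), the rates outside $I=[1/N,1-1/N]$ contribute a vector of norm at most $6/\sqrt N$ to (2). Let
$$\Lambda=\int_I\frac{dt}{t(1-t)}\le2\log N,$$
and draw rates from the density $1/(\Lambda t(1-t))$ on $I$.

For $j=1,\dots,J$, let $T_j$ be the average of $N/2^j$ independent copies of
$$\hat c_{2^j}(t)-\hat c_{2^{j-1}}(t).$$
Each copy draws one new rate and uses it for both terms. Set $\hat\phi=\Lambda\sum_jT_j$.

Since $\hat c_1=0$, the means telescope to $\mathbb E\hat\phi=\Lambda\,\mathbb E\hat c_N(t)$. By Proposition 3.3, the bias has norm at most $\Lambda\sqrt{Q/N}+6/\sqrt N$. Each copy at level $j$ has second moment at most $6Q/2^j$, so $T_j$ has total variance at most $6Q/N$. The $T_j$ are independent, and hence
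$$\mathbb E\|\hat\phi-\phi\|^2=O(Q\log^3N/N).$$

Write $Q=Q_0\log^2(dN)$. Some $N=O(Q_0\varepsilon^{-2}\log^5(2dQ_0/\varepsilon))$ makes the mean squared error at most $\varepsilon^2/3$, and Markov's inequality gives error $\varepsilon$. The estimator uses at most $2LNJ$ experiments, all of which can be chosen in advance.

Taking $s=\lceil2^{\sqrt{\log d}}\rceil+2$ gives the first bound. Taking $s$ to be a sufficiently large constant gives the second. The running time is $H^{O(s)}\mathrm{poly}(d,N)$, which is polynomial for fixed $s$, $w$ and $q$. ∎

### A.3 Lower Bounds

We use one elementary fact, with the convention $\mathrm{sign}(0)=0$. Let $R$ be a sum of fewer than $a$ independent symmetric variables in $\{-1,0,1\}$. Then, for $u\in\{-1,0,1\}$,
$$\mathbb E\,\mathrm{sign}(u+R)=\rho u,\qquad \rho=\Pr(R\in\{0,1\})\ge(2a)^{-1/2}.\tag{6}$$
The identity follows from symmetry. For the bound, condition on the number $k$ of nonzero terms and use $2^{-k}\binom k{\lfloor k/2\rfloor}\ge(2k+2)^{-1/2}$.

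**Proof of Proposition 4.1.** Choose $a\ge2$ with $\log_2a>1/\delta$, and let $m=a^D$.

*First setting.* Take a complete $a$-ary tree with $m$ leaves, directed toward its root. Leaf $j$ has two parents $Z_j,Z_j'$, each with natural value $0$ and instance value $1$. The leaf equals $g_j(Z_j-Z_j')$, where $g\in\{-1,1\}^m$ is unknown. Every other tree node is the sign of the sum of its parents. All tree nodes have instance value $0$. The outcome is a coin with mean $(1+\text{root})/2$.

At rate $t$, every tree node has a symmetric law that depends only on its depth. Switching $Z_j$ from $0$ to $1$ shifts the mean of its leaf by $(1-t)g_j$. By (6), each step toward the root multiplies the shift by $(1-t)\rho$, where $\rho\ge(2a)^{-1/2}$ does not depend on $g$ or $j$. Integrating over $t$ gives
$$\phi_{Z_j}=\alpha g_j,\qquad \alpha\sqrt m\ge\frac{2^{-D/2}}{2(D+2)}\ge4m^{-\delta}$$
for large $m$. An estimate with error at most $m^{-\delta}$ thus recovers all but at most $m/16$ of the signs.

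Let $g$ be uniform and fix the estimator's randomness. After $n$ binary outcomes, it has at most $2^n$ possible outputs. By Hoeffding's inequality, a fixed sign vector is within Hamming distance $m/16$ of $g$ with probability at most $2^{-m/2}$. The success probability is therefore at most $2^{n-m/2}$, which forces $n\ge m/2-1$.

*Second setting.* Add $\lambda=\lceil2\log_2m\rceil+4$ fair bits, each with a blank symbol $\bot$ as its instance value. Call them the *address*, and make them parents of $Y$ and of every tree node. If any address bit is blank, all tree nodes are blank and $Y$ is a fair coin.

Otherwise, at address $z$, tree node $v$ stores its value from the first setting plus a mask $p_v(z)$, modulo $3$. Its child removes the mask before using the value. Tree nodes now have instance value $\bot$, which is read as $0$.

The width is at most $a+\lambda$. The calculation of $\alpha$ gains a factor $(1-t)^\lambda$ inside the integral, which replaces $D+2$ by $D+\lambda+2$. We still have $\alpha\sqrt m\ge4m^{-\delta}$ for large $m$.

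Choose all masks independently and uniformly. When an address appears for the first time, the tree nodes outside $S$ are uniform and independent of $g$, of $Y$ and of the past. The $Z_j$ and $Z'_j$ are determined by $S$. So, until an address repeats, the full record can be simulated from the outcomes alone.

For $n\le m$, a repeat has probability at most $n^2/2^\lambda\le1/16$. The success probability is then at most $2^{n-m/2}+1/16$, which again forces $n\ge m/2-1$. ∎

For Proposition 4.3, we need planar circuits that survive random interventions.

**Lemma A.1.** *Consider a circuit over $\{-1,0,1\}$ with $e\ge2$ wires, fan-in and fan-out at most two, and childless outputs. It can be simulated by a deterministic SCM with $O(e^2\log^4e)$ variables, in-degree at most two and alphabets of size at most $100$. The simulation has the following properties.*

1. *It is drawn without crossings in a vertical strip, with inputs on the left side and outputs on the right side, in prescribed orders.*
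2. *Under any coalition of non-input variables, each output is correct or blank. Which outputs are blank does not depend on the input values.*
3. *At any rate $t\le1/(C\log^4e)$, each output is blank with probability at most $1/2$.*

*Proof.* Place the inputs and outputs on the two sides. Place the other gates between them in general position, in topological order from left to right. Draw straight wires, and replace each of the at most $e^2$ crossings by a gate that holds the pair of values. This gives a planar acyclic circuit with at most nine values per gate.

Replace each interior gate by $B=2\lceil C'\log e\rceil$ copies. Inputs and outputs keep one copy. Each copy reads all copies of each predecessor through a private binary tree, whose nodes pass on their first non-blank argument, if there is one. The copy applies its gate to the roots of these trees, and is blank if a root is blank.

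Draw each gate's trees and copies from left to right in a small disc around it. Its $O(B^2)$ wires cross only those of a bounded number of nearby gates, giving $O(B^4)$ crossings. Replace these by pair variables as before. Give every non-input variable the instance value $\bot$, or $(\bot,\bot)$ for the new pairs. Properties 1 and 2 follow from the construction.

Say that a variable *serves* a copy if it is that copy, a node of its private trees, or a crossing on their wires. The predecessor copies being read do not count. Each variable serves at most two copies, and $O(B^4)$ variables serve the copies of a given gate. At the stated rates, the expected number of these variables in $S$ is at most $1/4$. The probability that at least $B/2$ of them are in $S$ is then at most $4^{-B/2}$.

For large $C'$, a union bound shows that, with probability at least $3/4$, every interior gate has a copy with no server in $S$. By induction, all copies with no server in $S$ are then non-blank. A given output has no server in $S$ with probability at least $3/4$. This proves property 3. ∎

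**Proof of Proposition 4.3.** Let $K=\lfloor d^{1/7}\rfloor$, $m=K^2$ and $0<\eta\le K^{-5}$. The unknowns are signs $g\in\{-1,1\}^K$ and a map $\pi:[m]\to[K]$, chosen independently and uniformly.

*The model.* It has four layers.

1. Causes $Z_1,\dots,Z_K$ have natural value $0$ and instance value $1$.
2. A circuit with $O(K^3)$ wires outputs a copy $Z_{v,j}$ of $Z_j$ for each $v\in[m]$ and $j\in[K]$.
3. Mediator $M_v$ is a random sign with mean $\eta g_{\pi(v)}Z_{v,\pi(v)}$. Its instance value is $0$.
4. A circuit with $O(m\log m)$ wires computes $T=\mathrm{sign}(\sum_vM_v)$, and $Y$ is a coin with mean $(1+T)/2$.

Implement both circuits by Lemma A.1, and read blank outputs as $0$. Order the copies $Z_{v,j}$ and the mediators by $v$. The edges between them do not cross, so the graph is planar for every $\pi$. It has $O(K^6\log^4K)\le d$ variables, and we pad it with isolated ones.

*The Shapley values.* Fix a coalition $S$ under which $T$ is non-blank. The mediators outside $S$ are independent. Expanding their joint law in $\eta$ and using (6) gives
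$$\Big|\mathbb E\,T-\eta\rho\sum_{v:\,M_v\notin S}g_{\pi(v)}Z_{v,\pi(v)}\Big|\le(1+\eta)^m-1-\eta m\le\eta^2m^2 .$$
Here $\rho\ge(2m)^{-1/2}$ depends only on the number of mediators outside $S$. Adding $Z_j$ to $S$ changes only the terms with $\pi(v)=j$, each in the direction of $g_j$.

Choose $t_0=\Theta(\log^{-4}K)$ with $t_0\le1/2$ so that property 3 holds for both circuits. At rates $t\le t_0$, with probability at least $1/8$, both $Z_{v,j}$ and $T$ are non-blank and $M_v\notin S$. Hence
$$g_j\phi_{Z_j}\ge\frac{t_0\,\eta\,|\pi^{-1}(j)|}{16\sqrt{2m}}-\eta^2m^2 .$$
By a Chernoff bound, $|\pi^{-1}(j)|\ge K/2$ for all $j$ with probability $1-o(1)$. On that event, $g_j\phi_{Z_j}\ge t_0\eta/50$ for large $K$.

Set $\eta=500\varepsilon/(t_0\sqrt K)$. This is at most $K^{-5}$ when $\varepsilon\le1/d$ and $d$ is large. On the event above, an estimate with error at most $\varepsilon$ gets at most $K/100$ signs wrong. So an estimator achieving error $\varepsilon$ gets an expected fraction of at most
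$$1/3+1/100+o(1)\tag{7}$$
of the signs wrong.

*The information in an experiment.* Let $P_g$ be the law of the record of $n$ adaptive general experiments, averaged over $\pi$. Let $g'$ be $g$ with coordinate $j$ flipped. Only the mechanisms of the mediators depend on the unknowns.

Under $P_g$, given the past, the $\pi(v)$ are independent with posterior probabilities
$$\omega_v(i)\propto\prod\big(1+\eta g_iZ_{v,i}M_v\big).$$
The product runs over earlier experiments in which $M_v$ was not set. Given also the current copies $Z_{v,i}$, the mediators that are not set are independent with means $\eta y_v$, where
$$y_v=\sum_i\omega_v(i)g_iZ_{v,i}\in[-1,1].$$

Define $\omega'_v$ and $y'_v$ in the same way from $g'$. The unnormalized weights for $i\ne j$ are unchanged, so
$$|y_v-y'_v|\le2\omega_v(j)+2\omega'_v(j).$$
Bounding Kullback–Leibler divergence by $\chi^2$ divergence, mediator $v$ contributes at most
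$$\frac{\eta^2(y_v-y_v')^2}{1-\eta^2y_v'^2}\le16\eta^2\big(\omega_v(j)^2+\omega_v'(j)^2\big)$$
in this experiment.

Both weights start at $1/K$. Observing $M_v$ multiplies each by a factor $(1+\eta uM_v)/(1+\eta u'M_v)$, where $u,u'\in[-1,1]$ are determined before $M_v$ is drawn. The square of this factor is $1+2\eta(u-u')M_v+O(\eta^2)$. The conditional mean of $M_v$ is at most $\eta$ in absolute value, so the square has conditional mean $1+O(\eta^2)$ under $P_g$. Both weights therefore have second moment at most $K^{-2}e^{O(n\eta^2)}$ throughout.

By the chain rule and $m=K^2$,
$$\mathrm{KL}(P_g\,\|\,P_{g'})\le32\,n\eta^2e^{O(n\eta^2)}.$$
If $n\le c_0/\eta^2$ for a small absolute constant $c_0$, Pinsker's inequality puts $P_g$ and $P_{g'}$ within total variation distance $0.1$. Every sign is then estimated wrongly with probability at least $0.45$, which contradicts (7). We conclude that, for large $d$,
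$$n>\frac{c_0}{\eta^2}=\frac{c_0\,t_0^2K}{500^2\,\varepsilon^2}\ge\frac{d^{1/8}}{\varepsilon^2}.\qquad∎$$
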